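# Single-Peaked Election Manipulation When the Target Benefits Most: Nearly Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A campaign on a social network pulls single-peaked voters towards a target candidate, and on the way it hands votes to the target's rivals. Auletta, Carbone and Ferraioli gave a greedy algorithm for maximizing the margin of victory in this setting. They stated a constant approximation ratio for campaigns that benefit the target most. We show that no ratio independent of the number $m$ of candidates is possible unless NP = RP, and we determine the dependence on $m$ up to polylogarithmic factors.

We consider plurality voting, independent cascades, noiseless voters and a fixed number of candidates. Suppose that, for every feasible seed set, the expected largest gain of a rival is at most $\rho$ times the expected gain of the target. For fixed $0<\rho<1$, a randomized polynomial-time algorithm achieves the ratio $(\log m)^{2-o(1)}/m$. Unless NP = RP, none does better than $(\log m)^{e+o(1)}/m$. For $\rho=1$, under the same assumption, none does better than $(1-1/e)^{m-3}$.

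## 1 Introduction

Many voters take their political news from social media, where an interested party can plant a story and let the users spread it [1]. To judge this threat, one needs to know how well such a campaign can be planned.

Wilder and Vorobeychik [16] formalized the problem. A manipulator chooses a limited number of seeds, a message spreads from them, and the voters it reaches revise their preferences. The goal is to increase the expected margin of victory of a target candidate. In their model a vote can only move to the target, and a greedy algorithm achieves a constant ratio.

Single-peaked preferences remove many obstacles to manipulation [8], so Auletta, Carbone and Ferraioli [2] placed voters and candidates on a line. A reached voter takes a step towards the target, and may stop at another candidate. Let $X(S)$ be the expected largest number of votes that a rival gains from the seed set $S$. Theorem 1 of [2] states that the greedy seed set satisfies

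$$\mathbb E[\Delta MoV(S)]+\lambda X(S)\ \ge\ \alpha\cdot \mathrm{OPT}\tag{1}$$

with $\lambda=1$ and $\alpha=\frac13(1-\frac1e)$. From this, [2] derives a constant ratio for campaigns in which no rival benefits more than the target.

**Our contribution.** That statement is incorrect as written (Example 1). We ask what *any* efficient algorithm can guarantee in its place. Call an instance *$\rho$-favourable* if, for every feasible $S$, $X(S)$ is at most $\rho$ times the expected gain of the target. The table gives our bounds for noiseless voters and fixed $m$. Here $\rho$ and $\lambda$ are constants, $o(1)$ refers to growing $m$, and the last column assumes NP ≠ RP.

| Guarantee | Achievable | Cannot be exceeded |
|---|---|---|
| Ratio, $\rho$-favourable, $0<\rho<1$ | $(\log m)^{2-o(1)}/m$ | $(\log m)^{e+o(1)}/m$ |
| Ratio, $1$-favourable, $m\ge4$ | | $(1-1/e)^{m-3}$ |
| $\alpha$ in (1), $\lambda>1$ | $(\log m)^{2-o(1)}/m$ | $(\log m)^{e+o(1)}/m$ |
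| $\alpha$ in (1), $\lambda=1$ | | $\exp(-m^{1/e-o(1)})$ |
| $\alpha$ in (1), $0\le\lambda<1$, $m$ large | | $0$ |

Both the hypothesis of [2] ($\rho=1$) and its inequality ($\lambda=1$) thus sit at a threshold, where the best guarantee stops being polynomial in $1/m$. With seven candidates, the ratio $\frac13(1-\frac1e)$ is already out of reach on $1$-favourable instances. We do not close the gap between the exponents $2$ and $e$.

The lower bounds hold even if the running time is a polynomial whose degree depends on $m$. The manipulator must weaken several leading rivals in the same cascade. Each of them loses votes only if a barely supercritical community ignites, and seeding that community directly is of almost no use. The algorithm shows that, conversely, about $\log^2 m$ leading rivals can be handled. It rests on a conditional correlation inequality from percolation theory.

**Other Related Works.** Corò et al. [7] extend the constant ratio of [16] to scoring rules. Castiglioni et al. [5] prove inapproximability with three candidates and general preferences, using instances in which the target can gain no votes. Our bounds for favourable instances concern the opposite situation.

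Maximizing the minimum of *many* influence functions is inapproximable [11, 16]. For a *constant* number of monotone submodular functions, Chekuri, Vondrák and Zenklusen [6] attain $1-1/e-\varepsilon$ times any simultaneously feasible target values. This gives a constant ratio in our problem for fixed $m$ and $\rho<1$ on deterministic networks (Remark 1). Our lower bounds show that this fails for random cascades, where the minimum is inside the expectation.

We borrow the exploration of a random digraph from Karp [12], disjoint-occurrence arguments from van den Berg and Kesten [4], and exponential weights for several submodular objectives from work such as Udwani's [15].

## 2 The Model

We use the model of [2] without noise. There are $n$ voters and $m$ candidates, with positions in $[-1,1]$. Each voter votes for the nearest candidate, with ties broken by a fixed order. The target is $c^*$, and the other candidates are its *rivals*.

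The voters are the nodes of a directed network. In the *live graph* $H$, each edge $(u,v)$ is present independently with probability $p(u,v)$. A seed set *reaches* the nodes to which it has a path in $H$ [13]. It is *feasible* if it has at most $B$ nodes. A reached voter moves by $\delta$ towards $c^*$, stopping at $c^*$ if she gets there.

A *switcher* is a voter whose vote changes if she is reached. Supporters of $c^*$ are never switchers. For a seed set $S$, let $L_c(S)$ and $G_c(S)$ count the reached switchers who leave and join candidate $c$. Let $Z(S)$ count all reached switchers. Let $g_c\ge0$ be the initial deficit of rival $c$ relative to the strongest rival. The change in the margin of victory is

$$\Delta MoV(S)=G_{c^*}(S)+\min_{c\ne c^*}\big(g_c+L_c(S)-G_c(S)\big),$$

and OPT is its largest expectation over feasible sets. Define

$$M(S)=\min_{c\neq c^*}\big(g_c+L_c(S)\big),\qquad \Gamma(S)=\mathbb E[G_{c^*}(S)],$$

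$$X(S)=\mathbb E\Big[\max_{c\ne c^*}G_c(S)\Big],\qquad U(S)=\Gamma(S)+\mathbb E[M(S)].$$

Then $M$ is monotone in $S$, $\;0\le M\le Z$, and

$$U(S)-X(S)\le \mathbb E[\Delta MoV(S)]\le U(S),\qquad \mathbb E[Z(S)]\le \Gamma(S)+(m-1)X(S).\tag{2}$$

An instance is *$\rho$-favourable* if $X(S)\le\rho\,\Gamma(S)$ for every feasible $S$. In that case (2) gives

$$\mathbb E[\Delta MoV(S)]\ge(1-\rho)U(S).\tag{3}$$

For fixed $\rho<1$, every feasible set then satisfies $X(S)=O(\mathbb E[\Delta MoV(S)])$, which is the formal condition used in [2].

The algorithm of [2] greedily maximizes $\Gamma$. On $\rho$-favourable instances, (2) gives $U\le(2+\rho(m-1))\Gamma$, so by (3) its ratio is $\Omega((1-\rho)/m)$. On general instances it does not satisfy (1).

**Example 1.** Put $c^*$ at $-1$ and rivals at $-1/2$ and $0$, with $\delta=1/2$ and $B=1$. One isolated voter is at $-1/2$. There are $2h$ voters at $0$, of whom $h$ form a directed cycle with edge probabilities $1$ and the rest are isolated. The greedy algorithm seeds the voter at $-1/2$, obtaining $\Delta MoV=1$ and $X=0$. Seeding the cycle gives $\Delta MoV=h-1$. Theorem 1 of [2] therefore fails for $h\ge6$. Its proof omits the votes that the strongest rival loses to other rivals.

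We will use four tools.

*Greedy* [14]. If $h$ is nonnegative, monotone and submodular, and $|O|\le B$, then $b$ greedy steps achieve at least $(1-e^{-b/B})h(O)$.

*Harris' inequality* [10]. Increasing events of $H$ are nonnegatively correlated.

*The BHK inequality* ([3, Theorem 3.2], with edges reversed). Let $C$ be the set of nodes that reach a fixed node $z$, and let $z\notin S$. Conditioned on $C\cap S=\emptyset$, any two decreasing functions of $C$ are nonnegatively correlated.

*Exposure.* Revealing the set $D$ reached by some seeds reveals only edges that leave nodes of $D$. Further seeds reach new nodes only through $H-D$, which is still unexamined. Hence the newly reached set is stochastically dominated by the set those seeds reach in an independent live graph.

Our algorithm evaluates expectations by sampling. By Hoeffding's inequality and a union bound over seed sets, polynomially many samples give all of them up to any inverse-polynomial additive error, with high probability. We argue with exact values. The values that matter are bounded below by constants depending on $m$ and $\varepsilon$, and our estimates leave room for additive errors $o(1/B)$.

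## 3 Approximation Algorithm

We first solve an auxiliary problem. Add to the network $r\ge1$ *probes* $z_1,\dots,z_r$, which have no outgoing edges and cannot be seeded. We want to reach all of them in the same cascade. Treating the probes one at a time and applying Harris' inequality gives a success probability exponentially small in $r$. The next proposition takes roughly a square root of that exponent.

**Proposition 1.** *Fix $0<\varepsilon<1/10$ and a sufficiently large $K$. Let $\sigma\ge K^{-3}$ be given. Suppose that some feasible set $O$ reaches all probes with probability at least $\sigma$, and that every feasible set reaches at most $K\sigma$ probes in expectation. If $B\ge B_0(K,\varepsilon)$, then in polynomial time we can list feasible sets, one of which reaches all probes with probability at least $\exp(-K^{1/2+4\varepsilon})$.*

The hypotheses imply $r\le K$. They remain in force in the three lemmas below. The first lemma says that we can complete a seed set if a few nodes of $O$, chosen after seeing $H$, would complete it.

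**Lemma 1.** *Let $I$ be a set of probes, $S_0$ a seed set and $k\ge1$ an integer. Suppose that, with probability at least $\sigma/2$, some at most $k$ nodes of $O$ together with $S_0$ reach all of $I$. Let $J=\lfloor k\ln r\rfloor+1$ and $B\ge J/\varepsilon$. Then we can add at most $\varepsilon B$ seeds to $S_0$ so that all of $I$ is reached with probability at least $(\varepsilon\sigma/8J)^J$.*

*Proof.* Let $\mathcal E$ be the event in the hypothesis, and let $u_j=r(1-1/k)^j$. We build sets $S_0\subseteq\dots\subseteq S_J$. Let $\mathcal D_j$ be the event that $S_j$ misses at most $u_j$ probes of $I$. Then $\Pr(\mathcal D_0)=1$. Since $u_J<1$, the event $\mathcal D_J$ says that all of $I$ is reached.

Given $S_j$, consider the monotone submodular function

$$h(W)=\Pr\big(\text{for some }v\in W,\ S_j\cup\{v\}\text{ misses at most }u_{j+1}\text{ probes of }I\big).$$

On $\mathcal D_j\cap\mathcal E$, some node of $O$ reaches a $1/k$ fraction of the missed probes. Both events are increasing, so $h(O)\ge\sigma\Pr(\mathcal D_j)/2$.

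Obtain $S_{j+1}$ by adding $\lfloor\varepsilon B/J\rfloor\ge\varepsilon B/2J$ nodes chosen greedily for $h$. Then

$$\Pr(\mathcal D_{j+1})\ge\frac{\varepsilon}{4J}h(O)\ge\frac{\varepsilon\sigma}{8J}\Pr(\mathcal D_j).\qquad\square$$

Let $q_i(S)$ be the probability that $S$ misses $z_i$. The second lemma finds a set for which every probe is either rarely missed or not much helped by $O$.

**Lemma 2.** *Let $1\le a\le1+\ln K$ and $a'=(1+6\varepsilon)a$. If $B$ is large enough in terms of $K$ and $\varepsilon$, then in polynomial time we can list sets of size at most $(1-\varepsilon)B$, one of which, $S_0$, satisfies for every $i$*

$$q_i(S_0)\le e^{-a}\qquad\text{or}\qquad q_i(S_0\cup O)\ge e^{-a'}q_i(S_0).\tag{4}$$

*Proof.* When $q_i(S)>0$, the BHK inequality gives

$$\frac{q_i(S\cup W\cup W')}{q_i(S)}\ge\frac{q_i(S\cup W)}{q_i(S)}\cdot\frac{q_i(S\cup W')}{q_i(S)}.\tag{5}$$

Call $i$ *open* at $S$ if both alternatives in (4) fail for $S$, and *closed* otherwise. By (5), a closed index stays closed as $S$ grows.

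Put $\eta=\ln(3r)/\varepsilon$ and $\zeta=\varepsilon/2\eta$. Start from $S=\emptyset$ and, while some index is open, do the following.

1. If $q_i(S\cup\{v\})\le e^{-\zeta}q_i(S)$ for some node $v$ and some open $i$, add $v$.
2. Otherwise, add a node $v$ that minimizes $\sum_{i\text{ open}}q_i(S\cup\{v\})^\eta$.

There are at most $r(a/\zeta+1)$ steps of the first kind.

In a step of the second kind, let $x_{i,o}=\ln\big(q_i(S)/q_i(S\cup\{o\})\big)$ for open $i$ and $o\in O$. By (5), $\sum_o x_{i,o}>a'$. Since $\eta x_{i,o}<\varepsilon$, we have

$$\sum_{o\in O}\big(1-e^{-\eta x_{i,o}}\big)\ge(1-\varepsilon/2)\,\eta a'.$$

Averaging over $o\in O$ shows that the step multiplies $\Psi=\sum_{i\text{ open}}q_i(S)^\eta$ by at most $\exp(-(1-\varepsilon)\eta a'/B)$.

The potential $\Psi$ starts at no more than $r$, never increases, and exceeds $e^{-\eta a}$ while some index is open. As $\ln r\le\varepsilon\eta a$, the number of steps of the second kind is at most

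$$1+\frac{(1+\varepsilon)B}{(1-\varepsilon)(1+6\varepsilon)}\le1+(1-2\varepsilon)B.$$

For large $B$, the total number of steps is at most $(1-\varepsilon)B$.

The procedure needs $O$ only to know when each index closes. We try all $(B+1)^r$ choices of closing steps, and cut off each run at $(1-\varepsilon)B$ seeds. $\square$

The third lemma supplies the hypothesis of Lemma 1.

**Lemma 3.** *Each of the following holds with probability at least $\sigma/2$.*

*(a) Some at most $\lceil2K\sigma\rceil\lceil\log_2(2/\sigma)\rceil$ nodes of $O$ reach all probes.*

*(b) Some at most $\lceil2e^{a'}/\sigma\rceil$ nodes of $O$ together with $S_0$ reach all of $I$, where $I$ is any fixed set of probes satisfying the second alternative of (4).*

*Proof.* (a) Expose the cascades of the nodes of $O$ one at a time, and call a node *useful* if it reaches a new probe. At any stage, the number of probes still to be reached has conditional expectation at most $K\sigma$. So the conditional probability of $\lceil2K\sigma\rceil$ further useful nodes is at most $1/2$.

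Iterating, the number of useful nodes attains the stated bound with probability at most $\sigma/2$. With probability at least $\sigma$, the useful nodes reach all probes.

(b) Scan the probes of $I$ in a fixed order. If $z_i$ is not reached by $S_0$ or by the nodes chosen so far, choose a node of $O$ that reaches it, and stop if there is none.

Let $C_i$ be the set of nodes that reach $z_i$. Let $\beta_i(C)$ be the probability that $(S_0\cup O)\setminus C$ reaches all earlier probes of $I$ in $H-C$. This is a decreasing function of $C$. The event $C_i=C$ depends only on edges that enter nodes of $C$, so it is independent of $H-C$.

If a node is chosen at $z_i$, then $S_0$ and all previously chosen nodes lie outside $C_i$. A path that starts outside $C_i$ never enters it. Therefore

$$\Pr(\text{a node is chosen at }z_i)\le\mathbb E\big[\beta_i(C_i);\ C_i\cap S_0=\emptyset\big].$$

For the same reason, the probability that $z_i$ is the first probe of $I$ missed by $S_0\cup O$ equals

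$$f_i=\mathbb E\big[\beta_i(C_i);\ C_i\cap(S_0\cup O)=\emptyset\big].$$

We may assume $q_i(S_0)>0$, since otherwise no node is chosen at $z_i$. Apply the BHK inequality to $\beta_i(C_i)$ and the indicator of $C_i\cap O=\emptyset$, conditioned on $C_i\cap S_0=\emptyset$. This gives

$$f_i\ge\frac{q_i(S_0\cup O)}{q_i(S_0)}\,\mathbb E\big[\beta_i(C_i);\ C_i\cap S_0=\emptyset\big]\ge e^{-a'}\Pr(\text{a node is chosen at }z_i).$$

Since $\sum_i f_i\le1$, at most $e^{a'}$ nodes are chosen in expectation. By Markov's inequality, the stated bound is exceeded with probability at most $\sigma/2$. The scan finishes whenever $O$ reaches all probes, which has probability at least $\sigma$. $\square$

*Proof of Proposition 1.* If $\sigma\le K^{-1/2}$, use Lemma 3(a) and Lemma 1, with $S_0=\emptyset$ and $k=O(\sqrt K\log K)$. The success probability is $\exp(-O(\sqrt K\log^3K))$.

Otherwise put $a=1+\ln(\sigma\sqrt K)$ and take $S_0$ from Lemma 2. Let $I$ consist of the probes with $q_i(S_0)>e^{-a}$. The algorithm tries all choices of $I$.

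Each probe outside $I$ is reached by $S_0$ with probability more than $1/2$, so there are at most $2K\sigma$ of them. By Harris' inequality, $S_0$ reaches them all with probability at least

$$(1-e^{-a})^{2K\sigma}\ge\exp(-2\sqrt K).$$

Since $e^{a'}\le e^2\sigma K^{1/2+3\varepsilon}$, Lemma 3(b) lets us apply Lemma 1 with $k=O(K^{1/2+3\varepsilon})$. The resulting set is feasible and reaches all of $I$ with probability $\exp(-O(K^{1/2+3\varepsilon}\log^2K))$. Harris' inequality combines the two events, and the claim follows for large $K$. $\square$

We now return to elections.

**Theorem 1.** *For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ with the following property. For every fixed $m\ge2$, a randomized polynomial-time algorithm returns, with high probability, a feasible $S$ such that*

$$U(S)+X(S)\ge\alpha\cdot\mathrm{OPT},\qquad \alpha=c_\varepsilon\frac{(\ln m)^{2-\varepsilon}}{m}.$$

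*Hence $\mathbb E[\Delta MoV(S)]+\lambda X(S)\ge\min\{1,\lambda-1\}\,\alpha\,\mathrm{OPT}$ for every $\lambda>1$. On $\rho$-favourable instances with $\rho<1$, the algorithm has ratio $(1-\rho)\alpha/2$.*

*Proof.* The two consequences follow from (2) and (3), using $X\le U$ for the second.

Let $O$ be a feasible set maximizing $U$, so that $\mathrm{OPT}\le U(O)$. Put

$$R=(\ln m)^{2-\varepsilon},\qquad w=\mathbb E[M(O)],\qquad \Phi=\max_{|S|\le B}\mathbb E[Z(S)].$$

If there is no switcher, there is nothing to do. Otherwise $\Phi\ge1$. The algorithm builds a list of feasible sets and returns the one with the largest value of $U+X$.

*Easy cases.* The list contains the greedy solutions for three monotone submodular functions: $\Gamma(S)$, $\mathbb E[Z(S)]$ and $\mathbb E[\max_{v\in S}M(\{v\})]$.

By (2), the second solution has $U+X\ge\Phi/2m$. As $U(O)\le2\Phi$, this proves the theorem for bounded $m$, so assume that $m$ is large. If $B$ is below a constant depending on $m$ and $\varepsilon$, we list all feasible sets, so assume that $B$ is large too.

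If $w\le U(O)/2$, the first greedy solution suffices. If $w>U(O)/2$ and $\Phi\ge Rw$, the second one does. We may thus assume $\Phi<Rw$, and it is enough to find $S$ with $\mathbb E[M(S)]\ge w/\sqrt m$.

*Choosing a threshold.* Let $M_1=\max_{o\in O}M(\{o\})$. If $\mathbb E[M_1]\ge w/8$, the third greedy solution suffices. Assume the contrary. We claim that, for $t>0$,

$$\Pr\big(M(O)\ge t,\ M_1<t/2\big)\le\Pr\big(Z(O)\ge t/4\big)^2\le(4Rw/t)^2.\tag{6}$$

Expose the cascades of $O$ one at a time. If $M(O)\ge t$, there is a first seed $o$ at which the number of reached switchers becomes at least $t/4$. If the later seeds add fewer than $t/4$ switchers, then $o$ alone reaches all but fewer than $t/2$ of the switchers reached by $O$. This gives $M(\{o\})>t/2$.

So on the event in (6), the later seeds add at least $t/4$ switchers. The exposure principle gives the first inequality, and Markov's inequality gives the second.

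Write $P_t=\Pr(M(O)\ge t)$, so that $w=\int_0^\infty P_t\,dt$. By (6), the range $t\ge64R^2w$ contributes at most $2\mathbb E[M_1]+w/4\le w/2$ to this integral. The range $t\le w/4$ contributes at most $w/4$. Hence some $t$ between these bounds has $tP_t\ge w/(4\ln(256R^2))$. Rounding $t$ up does not change $P_t$, so there is an integer $t\le n$ with

$$t\ge w/4,\qquad tP_t=\Omega(w/\log R),\qquad P_t=\Omega\big(1/(R^2\log R)\big).\tag{7}$$

*Adding probes.* Let $A$ be the set of rivals with $g_c\le t/2$, and let $r=|A|\ge1$. When $M(O)\ge t$, each of them loses at least $t/2$ votes. Thus $rtP_t/2\le\Phi$, and (7) gives $r=O(R\log R)$.

For each $c\in A$, add a probe. Join every switcher who would leave $c$ to this probe by an edge of probability $\pi=\min\{1,\,2\ln(3r)/t\}$.

Given any $H$ with $M(O)\ge t$, each probe is missed with probability at most $1/3r$. So $O$ reaches all probes with probability at least $P_t/2$. Let $\sigma$ be the power of two in $(P_t/4,P_t/2]$. By (7), the expected number of probes reached by a feasible set is at most

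$$\pi\Phi=O(R\log^2R)\,\sigma.$$

Choose $0<\varepsilon'<1/10$ with $(2-\varepsilon)(1+\varepsilon')(\frac12+4\varepsilon')<1$. For large $m$, Proposition 1 applies with $K=R^{1+\varepsilon'}$. It lists a set $S$ that reaches all probes with probability $\exp(-K^{1/2+4\varepsilon'})=m^{-o(1)}$ or more. The algorithm tries all values of $t$ and $\sigma$.

Finally, put $L=\min_{c\in A}L_c(S)$. Given $H$, the probability that $S$ reaches all probes is at most $\min\{1,\pi L\}$. Moreover,

$$M(S)\ge\min\{t/2,\,L\}\ge\frac{t}{2\ln(3r)}\min\{1,\pi L\}.$$

Taking expectations gives $\mathbb E[M(S)]\ge w\,m^{-o(1)}\ge w/\sqrt m$. $\square$

**Remark 1.** If all edge probabilities are $0$ or $1$, we can guess $G_{c^*}(O)$ and all the $L_c(O)$ and apply [6]. This yields $U(S)\ge(1-1/e-\varepsilon)U(O)$ for fixed $m$. By (3), the ratio on $\rho$-favourable instances is then $(1-\rho)(1-1/e-\varepsilon)$. Lower bounds for fixed $m$ must therefore use random cascades.

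## 4 Lower Bounds

We want a group of voters that switches all at once, with a probability governed by the solution of a coverage problem. A single hub would not work, since the manipulator could seed it. We use a community in which no individual node matters.

For an integer $d$, put $N=d^{10}$ and $T=d^9$. Let $Q$ be the complete digraph on $N$ nodes in which every edge has probability $\varphi=(1+\frac1{2d})/N$. In this section, $o(\cdot)$ refers to $d\to\infty$, with all other parameters fixed.

**Proposition 2.** *Activate $a\le d^2$ nodes of $Q$, and let $Y$ be the number of nodes reached. Then $Y$ can be coupled with a Bernoulli variable $\xi$ of mean $1-e^{-a/d}$ so that $\mathbb E|Y-T\xi|=o(T)$, uniformly in $a$.*

*Proof.* Assume $a\ge1$. Process the reached nodes one at a time, revealing their edges to unreached nodes. Let $Y_t$ be the number of nodes reached after $t$ steps, and let $A_t=Y_t-t$. Then $Y$ is the first $t$ with $A_t=0$. Continue past that time with independent dummy trials, so that for every $t$

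$$Y_t\sim a+\mathrm{Bin}\big(N-a,\ 1-(1-\varphi)^t\big).$$

Let $\mathcal G$ be the event that $|Y_t-\mathbb EY_t|\le d^6$ for all $t\le N$. By Hoeffding's inequality it fails with probability at most $2Ne^{-2d^2}$, so its complement contributes $o(T)$ to $\mathbb E|Y-T\xi|$.

Expanding $(1-\varphi)^t$ to second order gives, on $\mathcal G$ and for $t\le2T$,

$$A_t=\frac{t(T-t)}{2N}+O(d^7).$$

Let $t_0=\lceil T/\sqrt d\,\rceil$. The main term is $\Omega(d^{7.5})$ on $[t_0,T-t_0]$ and is $-\Omega(d^{7.5})$ at $T+t_0$. As $A_t$ drops by at most one per step, on $\mathcal G$ we have

$$Y<t_0\qquad\text{or}\qquad|Y-T|\le t_0.$$

On $\mathcal G$ we also have $Y_{t_0}\le2t_0$ and $A_{t_0}\ge d^7$. It remains to show that $\Pr(Y<t_0)=e^{-a/d}+o(1)$.

Let $\tau$ be the first $t$ at which $A_t=0$, or $Y_t>2t_0$, or $t=t_0$. Before $\tau$, the increment $Y_{t+1}-Y_t$ is conditionally binomial with mean $1+\frac1{2d}-O(d^{-3/2})$. For fixed $0<\theta<1/2$ and $y=(1\pm\theta)/d$, it follows that

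$$\ln\mathbb E\big[e^{-y(A_{t+1}-A_t)}\mid\text{past}\big]=\frac y2\Big(y-\frac1d\Big)+O(d^{-5/2}).$$

For large $d$, the process $e^{-yA_{t\wedge\tau}}$ is thus a submartingale for the plus sign and a supermartingale for the minus sign. On $\mathcal G$, the value $e^{-yA_\tau}$ is $1$ if $Y<t_0$, and $o(1)$ otherwise. Optional stopping gives

$$e^{-(1+\theta)a/d}-o(1)\le\Pr(Y<t_0)\le e^{-(1-\theta)a/d}+o(1).$$

Since $\theta$ is arbitrary and $\sup_{x\ge0}|e^{-(1\pm\theta)x}-e^{-x}|=O(\theta)$, the claim follows. $\square$

**Theorem 2.** *Assume NP ≠ RP, and fix $\varepsilon>0$. For each fixed $m$ in the indicated range, no randomized polynomial-time algorithm achieves any of the following with probability at least $2/3$.*

*(a) Inequality (1) with $\alpha=(\ln m)^{e+\varepsilon}/m$ on $\rho$-favourable instances. Here $0<\rho<1$ and $\lambda\ge0$ are any constants, and $m$ is sufficiently large. The case $\lambda=0$ is the ordinary approximation ratio.*

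*(b) The ratio $(1-1/e)^{m-3}+\varepsilon$ on $1$-favourable instances, for $m\ge4$. This holds even if the target gains strictly more than every rival, in every live graph and for every nonempty feasible set.*

*(c) Inequality (1) on general instances with $\lambda=1$ and $\alpha=\exp(-m^{1/e-\varepsilon})$, or with a constant $0\le\lambda<1$ and any $\alpha>0$. Here $m$ is sufficiently large.*

*Proof.* Let $\gamma=1-1/e$, and let $\varepsilon'>0$ be small. By Feige's theorem [9], given a family of subsets of a universe of size $u$ and an integer $B$, it is NP-hard to distinguish two cases:

- *Yes:* some $B$ sets cover the universe.
- *No:* any $B$ sets cover at most $(\gamma+\varepsilon')u$ elements.

By duplicating elements, we may assume that $u$ is large and $B\le\varepsilon'u$.

One construction serves all three parts. Its parameters are constants $r,s\ge1$ and $\Lambda>0$, and integers $D,D_*\ge0$ of polynomial size, not both zero. Choose an integer $d=u/\Lambda+O(1)$, so that $B=o(T)$.

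*Candidates.* Let $\delta=1/2$, and place:

- the target at $-1$;
- $r$ *leaders* at $\ell_i=i/(10r)$, for $1\le i\le r$;
- $rs$ *minor candidates* at $y_{ij}=\ell_i-\frac12+j/(100rs)$, for $1\le j\le s$;
- one *source* at $1/2$;
- any remaining candidates in $[0.9,1]$, where they receive no votes.

A voter at $y_{ij}+\frac12$ switches from leader $i$ to the minor candidate at $y_{ij}$. A voter at $\ell_i+\frac12$ switches from the source to leader $i$. A voter at $-\frac12$ switches from a minor candidate to the target.

*Network.* All edges outside the copies of $Q$ have probability $1$.

1. For each leader $i$, take a copy $Q_i$ of $Q$. Make each of its nodes a member of its own directed cycle of $s$ voters, placed at $y_{i1}+\frac12,\dots,y_{is}+\frac12$. Identify $u$ nodes of $Q_i$ with the universe.
2. For each set of the family, add a voter at $-1$, with edges to the elements of that set in every $Q_i$.
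3. Give all leaders the same number of *padding* voters, placed at $y_{i1}+\frac12$ and having no incoming edges. Polynomially many suffice to keep every leader ahead of every other type of rival, whatever the feasible seed set.
4. Add a *pool*: one directed cycle with $D_*$ voters at $-\frac12$ and, for each $i$, $D$ voters at $\ell_i+\frac12$. Every voter outside the pool has an edge into it.

The leaders are initially tied.

*Values.* Let $S$ be nonempty and feasible, so that it reaches the pool. Let $a_i\le u+B\le d^2$ be the number of nodes of $Q_i$ activated without using edges of $Q_i$. Let $Y_i$ be the number of nodes of $Q_i$ reached in the end. The $Y_i$ are independent. Let $b_i\le B$ be the number of seeded padding voters of leader $i$. Then

$$G_{c^*}=D_*,\qquad \Delta MoV(S)=D_*-D+\min_i(sY_i+b_i),\qquad \max_{c\ne c^*}G_c\le\max\{D,\ B+\max_iY_i\}.$$

Proposition 2 now gives

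$$\mathbb E[\Delta MoV(S)]=D_*-D+sT\Big(\prod_{i=1}^r(1-e^{-a_i/d})+o(1)\Big),\qquad X(S)\le\max\{D,T\}+o(T).\tag{8}$$

Call $S$ *poor* if $a_i\le(\gamma+2\varepsilon')u$ for every $i$. This can be checked in polynomial time. In the No case every feasible set is poor. It therefore suffices to show that, in the Yes case, no poor set meets the claimed guarantee. An algorithm with that guarantee would then distinguish the two cases with one-sided error.

For a poor set, the product in (8) is at most $P_{\rm no}+o(1)$. In the Yes case, seeding a cover makes it $P_{\rm yes}+o(1)$. Here

$$P_{\rm no}=\big(1-e^{-(\gamma+2\varepsilon')\Lambda}\big)^r,\qquad P_{\rm yes}=\big(1-e^{-\Lambda}\big)^r.$$

In particular, for $r\ge2$ and $\Lambda=\ln r$,

$$P_{\rm yes}\ge\tfrac14,\qquad P_{\rm no}\le\exp\big(-r^{1/e-2\varepsilon'}\big).\tag{9}$$

In each part OPT will be positive in the Yes case, so the empty set also fails the guarantee.

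*Part (a).* Take

$$r=\lceil(\ln m)^{e+\varepsilon/2}\rceil,\quad s=\lfloor(m-2)/r\rfloor-1,\quad \Lambda=\ln r,\quad D=0,\quad D_*=\lceil2T/\rho\rceil.$$

By (8), $X(S)\le2T\le\rho\,\Gamma(S)$ for every nonempty feasible $S$. So the instance is $\rho$-favourable.

Choose $\varepsilon'$ with $(e+\varepsilon/2)(1/e-2\varepsilon')\ge1$. Then $P_{\rm no}\le1/m$ by (9). A poor set consequently has $\mathbb E[\Delta MoV]+\lambda X=O(T)$, with a constant depending only on $\rho$ and $\lambda$.

In the Yes case, $\mathrm{OPT}\ge sT/5$. The ratio is $O(1/s)=O(r/m)$, which is less than $(\ln m)^{e+\varepsilon}/m$ for large $m$.

*Part (b).* Take $r=m-3$ and $s=1$. Replace all minor candidates by a single one at $-1/2$, leaving the voters in place. The formula for $\Delta MoV$ is unchanged, and this candidate gains at most $rN+B$ votes.

Put $D=rN+B$ and $D_*=D+1$. The target then gains strictly more than every rival. By (8), in the Yes case a poor set achieves at most a fraction $P_{\rm no}/P_{\rm yes}+o(1)$ of OPT. As $\Lambda\to0$, the quotient $P_{\rm no}/P_{\rm yes}$ tends to $(\gamma+2\varepsilon')^{m-3}$. Choose $\varepsilon'$ and $\Lambda$ small enough.

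*Part (c).* Take

$$s=20,\quad r=\lfloor(m-2)/21\rfloor,\quad \Lambda=\ln r,\quad D=2T,\quad D_*=0.$$

In the Yes case, (8) and (9) give $\mathrm{OPT}\ge3T-o(T)$. For $0\le\lambda\le1$, a nonempty poor set has

$$\mathbb E[\Delta MoV]+\lambda X\le-2(1-\lambda)T+20T\exp\big(-r^{1/e-2\varepsilon'}\big)+o(T).$$

For $\lambda<1$, this is negative when $m$ is large. For $\lambda=1$ and $\varepsilon'\le\varepsilon/4$, it is less than $\exp(-m^{1/e-\varepsilon})\,\mathrm{OPT}$ when $m$ is large. $\square$

## 5 Conclusion

Unless NP = RP, single-peakedness does not give a constant ratio for election manipulation, even if the target benefits from every campaign far more than any rival. For fixed $0<\rho<1$, the best ratio on $\rho$-favourable instances is $1/m$ up to polylogarithmic factors. The greedy algorithm of [2] is within such a factor of the best possible, and Theorem 1 improves the $\Omega(1/m)$ bound for it by $(\log m)^{2-o(1)}$. At $\rho=1$ the best ratio is at most exponentially small in $m$.

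The exact exponent of the logarithm, between $2$ and $e$, remains open. Replacing $1/2$ by $1/e$ in Proposition 1 would show that it equals $e$. We also do not know whether the bounds for $\rho=1$ and $\lambda=1$ are tight.
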